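\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Img}{\operatorname{Im}}

\title{A Short Convergence Proof for\\ Family-Constrained Iterative Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior knowledge about a solution can be built into an iterative algorithm by
following each step with a constraining operator, which may change from step
to step. The convergence theory of such algorithms rests on a theorem of
Censor, Pantelimon and Popa about infinite families of strictly nonexpansive
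operators. We prove this theorem in one paragraph, by squeezing a real
sequence between two consecutive terms of a monotone one. The proof does not
use the rule that generates the iterates, so it applies to arbitrary
sequences. This also shortens the application to linear least squares
problems, where compact convex sets can take the place of boxes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our subject is the convergence of \emph{family-constrained iterations}.
Suppose that a problem is solved by iterating an operator $Q:\R^n\to\R^n$, and
that something more is known about the desired solution, such as bounds on the
pixel values of an image. One can pass this information to the algorithm
through operators $S_k:\R^n\to\R^n$ and compute
\begin{equation}\label{eq:intro}
x^{k+1}=S_{k+1}Q(x^k),\quad k\ge0 .
\end{equation}
Censor, Pantelimon and Popa \cite{CPP} treated \eqref{eq:intro} as a case of
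the process $x^{k+1}=T_{k+1}(x^k)$, with strictly nonexpansive operators $T_k$
that have a common fixed point. Their main result \cite[Theorem 1]{CPP} says
that the process converges to such a point if, for each $\ell$, the steps
eventually land at least as close to every common fixed point as a step with
$T_\ell$ would.

Our aim is a simpler proof of that result. The observation behind it is that
the comparison with $T_\ell$ is enough by itself, and the recursion can be
forgotten. The comparison gives one double inequality. Its limit is one
identity, which shows both that an accumulation point is a common fixed point
and that the whole sequence tends to it. Beyond the elementary rules for
limits, we use only the convergence of bounded monotone real sequences and the
Bolzano--Weierstrass theorem.

Section \ref{sec:main} contains the complete proof. The later sections show
what is saved in the applications. In Section \ref{sec:fca} we analyze
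\eqref{eq:intro} without studying the products $S_kQ$, and in Section
\ref{sec:lls} we deduce the least squares result of \cite{CPP}.

\subsection{Relation with previous work}

The closest work is the proof in \cite[Section 2]{CPP}, which adapts results
of De Pierro and Iusem \cite{DPI}. We know of no other proof of the theorem.
That proof is already short, and ours keeps its central idea, which is to force
equality in the nonexpansivity inequality at an accumulation point. Remark
\ref{rem:compare} lists the steps that we remove. The idea itself is
classical. It appears in the work of Edelstein \cite{Ed} on a single
contractive mapping, and in that of Elsner, Koltracht and Neumann \cite{EKN}
on paracontracting operators.

Judging an iteration by a reference operator is also an old device; see
Zangwill \cite{Za} for descent methods and Cegielski and Censor \cite{CC} for
fixed point problems. Sequences whose distance to each point of a set is
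eventually nonincreasing were introduced by Behling, Bello-Cruz, Iusem, Alves
Ribeiro and Santos under the name \emph{Fej\'er$^*$ monotone}; see Arakcheev
and Bauschke \cite{AB}. The last line of our proof is the standard reason why
such a sequence converges when it accumulates in that set
\cite[Fact 2.5]{AB}. Censor, Nisenbaum and Reich \cite{CNR} recently studied a
related greedy rule, which compares finitely many operators by the lengths of
their steps. None of these results is invoked below.

Constraining of linear iterations by one operator was studied in
\cite{KL,NPPS}, and constraining by a family of idempotent operators in
\cite{PP}. The statements of Sections \ref{sec:fca} and \ref{sec:lls} belong
to that line of work. We include them for their short derivations and claim no
priority for them.

\section{Convergence for Strictly Nonexpansive and Paracontracting Families}
\label{sec:main}

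Throughout, $\|\cdot\|$ is the Euclidean norm and
$\Fix(T):=\{x\in\R^n\mid T(x)=x\}$.

\begin{definition}\label{def:ops}
An operator $T:\R^n\to\R^n$ is \emph{strictly nonexpansive} (SNE) if, for all
$x,y\in\R^n$,
\begin{equation}\label{eq:sne}
\|T(x)-T(y)\|\le\|x-y\|,\quad\text{with equality only if }T(x)-T(y)=x-y .
\end{equation}
It is \emph{paracontracting} if it is continuous and, for all $x\in\R^n$ and
$z\in\Fix(T)$,
\begin{equation}\label{eq:para}
\|T(x)-z\|\le\|x-z\|,\quad\text{with equality only if }T(x)=x .
\end{equation}
\end{definition}

An SNE operator is paracontracting: it is Lipschitz continuous, and
\eqref{eq:para} is \eqref{eq:sne} with $y=z$. Given operators
$\{T_\ell\}_{\ell=0}^\infty$, put $F:=\bigcap_{\ell=0}^\infty\Fix(T_\ell)$. The
process studied in \cite{CPP} is the following.

\begin{algorithm}\label{alg:gen}\mbox{}

\textbf{Initialization:} Choose any $x^0\in\R^n$.

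\textbf{Iterative step:} For $k\ge0$, set $x^{k+1}=T_{k+1}(x^k)$.
\end{algorithm}

We state the comparison hypothesis so that it makes sense for any sequence
$\{x^k\}_{k=0}^\infty$ in $\R^n$.

\begin{condition}\label{cond}
For each $\ell\ge0$ and each $z\in F$,
\begin{equation}\label{eq:cond}
\|x^{k+1}-z\|\le\|T_\ell(x^k)-z\|\quad\text{for all sufficiently large }k .
\end{equation}
\end{condition}

Condition 1 of \cite{CPP} requires of the sequences generated by Algorithm
\ref{alg:gen} that $\|T_{k+1}(x^k)-z\|\le\|T_\ell(x^k)-z\|$ for all $z\in F$
and all $k\ge k(\ell)$. This is \eqref{eq:cond} with a threshold that does not
depend on $z$. The next theorem therefore contains \cite[Theorem 1]{CPP},
together with its extension to paracontracting operators
\cite[Remark 3]{CPP}.

\begin{theorem}\label{thm:main}
Let the operators $\{T_\ell\}_{\ell=0}^\infty$ be SNE, or merely
paracontracting, and let $F\neq\emptyset$. Then every sequence that satisfies
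Condition \ref{cond}, whether or not it is generated by Algorithm
\ref{alg:gen}, converges to a point of $F$.
\end{theorem}

\begin{proof}
For each $\ell\ge0$ and $z\in F$, \eqref{eq:cond} and \eqref{eq:para} give
\begin{equation}\label{eq:squeeze}
\|x^{k+1}-z\|\le\|T_\ell(x^k)-z\|\le\|x^k-z\|\quad\text{for all large }k .
\end{equation}
Thus $\|x^k-z\|$ is eventually nonincreasing, so it has a finite limit, and
$\|T_\ell(x^k)-z\|$ is squeezed to the same limit. In particular $\{x^k\}$ is
bounded and has an accumulation point $p$. Evaluating the two limits along a
subsequence that tends to $p$, we get by continuity
\begin{equation}\label{eq:identity}
\|T_\ell(p)-z\|=\|p-z\|=\lim_{k\to\infty}\|x^k-z\|
\quad\text{for all }\ell\ge0\text{ and }z\in F .
\end{equation}
By \eqref{eq:para}, the first equality gives $T_\ell(p)=p$ for all $\ell$, so
$p\in F$. The second, with $z=p$, gives $x^k\to p$.
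\end{proof}

\begin{remark}\label{rem:compare}
Three steps of the proof in \cite{CPP} are absent here.
\begin{enumerate}
\item[(i)] That proof first obtains Fej\'er monotonicity and boundedness from
the recursion \cite[Proposition 1 and Corollary 1]{CPP}. The outer terms of
\eqref{eq:squeeze} already supply all the monotonicity that is needed.
\item[(ii)] It then links two consecutive terms $x^{k_s}$ and $x^{k_{s+1}}$ of
a convergent subsequence through the intermediate iterate $x^{k_s+1}$
\cite[Proposition 2]{CPP}. We take the limits before choosing a subsequence,
so no such link is required.
\item[(iii)] Finally, it passes from accumulation points to convergence by an
implicit appeal to a property of Fej\'er monotone sequences. Here this is the
case $z=p$ of an identity that is already at hand.
\end{enumerate}
If $T_\ell=T$ for all $\ell$ and $x^{k+1}=T(x^k)$, the first inequality in
\eqref{eq:squeeze} is an equality, and our proof becomes the classical one for
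a single operator. The passage to an infinite family thus costs only the
replacement of one equality sign by an inequality sign.
\end{remark}

\begin{remark}
The two ingredients that remain, strictness and compactness, are needed even
for the iterates of one operator, for which Condition \ref{cond} is automatic.
The operator $-I$ is nonexpansive and fixes $0$, yet its other orbits do not
converge. In a Hilbert space with orthonormal basis $\{e_j\}_{j=0}^\infty$,
define a linear operator by $Te_j=w_je_{j+1}$, where $0<w_j<1$ and
$\prod_jw_j>0$. It satisfies \eqref{eq:sne} and has $\Fix(T)=\{0\}$, yet
$\|T^ke_0\|\to\prod_jw_j\neq0$.
\end{remark}

\section{Application to the Family-Constrained Algorithm (FCA)}\label{sec:fca}

We return to an algorithmic operator $Q$ and constraining operators
$\{S_k\}_{k=0}^\infty$.

\begin{algorithm}[The FCA of \cite{CPP}]\label{alg:fca}\mbox{}

\textbf{Initialization:} Choose any $x^0\in\R^n$.

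\textbf{Iterative step:} For $k\ge0$, set $x^{k+1}=S_{k+1}Q(x^k)$.
\end{algorithm}

In \cite{CPP} the operators of the theorem must generate the sequence. One
therefore takes $T_k=S_kQ$, proves that these products are SNE, and compares
them with one another. Theorem \ref{thm:main} lets us test the sequence
against the factors instead.

\begin{proposition}\label{prop:fca}
Let $Q$ and all the $S_k$ be paracontracting, with
$G:=\Fix(Q)\cap\bigcap_{k=0}^\infty\Fix(S_k)\neq\emptyset$. Suppose that, for
each $\ell\ge0$, the image $\Img(S_k)$ lies in $\Fix(S_\ell)$ for all large
$k$. Then every sequence generated by Algorithm \ref{alg:fca} converges to a
point of $G$.
\end{proposition}

\begin{proof}
Fix $z\in G$ and $\ell\ge0$. For large $k$ we have
$x^k\in\Img(S_k)\subseteq\Fix(S_\ell)$. Hence \eqref{eq:para}, applied to
$S_{k+1}$ and then to $Q$, gives
\[
\|x^{k+1}-z\|\le\|Q(x^k)-z\|\le\|x^k-z\|=\|S_\ell(x^k)-z\| .
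\]
So Condition \ref{cond} holds for the family $Q,S_0,S_1,\dots$, and Theorem
\ref{thm:main} applies.
\end{proof}

\section{Application to the Linear Least Squares Problem}\label{sec:lls}

Let $A$ be an $m\times n$ matrix, let $b\in\R^m$, and let $LSS(A;b)$ be the set
of minimizers of $\|Ax-b\|$. We write $\mathcal N(\cdot)$ for a null space,
$\mathcal R(\cdot)$ for a range, and $P_K$ for the metric projection onto a
nonempty closed convex set $K$. Put $V:=\mathcal R(A^T)=\mathcal N(A)^\perp$
and $b_0:=P_{\mathcal N(A^T)}(b)$.

As in \cite{NPPS,CPP}, let $T$ and $R$ be $n\times n$ and $n\times m$ matrices
such that
\begin{equation}\label{eq:TR}
T+RA=I,\qquad \mathcal R(R)\subseteq V,\qquad
\|\tilde T\|<1\ \text{ for }\tilde T:=TP_V ,
\end{equation}
and define
\begin{equation}\label{eq:Q}
Q(x):=Tx+Rb,\qquad \Delta:=(I-\tilde T)^{-1}Rb_0 .
\end{equation}
The shift $\Delta$ vanishes when $Ax=b$ is consistent. The next lemma is
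contained in \cite[Proposition 5 and Lemma 1]{CPP}; we prove it for
completeness.

\begin{lemma}\label{lem:Q}
Under \eqref{eq:TR}, the operator $Q$ is SNE and $\Fix(Q)=LSS(A;b)+\Delta$.
\end{lemma}

\begin{proof}
The matrix $T=I-RA$ fixes each point of $\mathcal N(A)$ and maps $V$ into $V$,
where it agrees with $\tilde T$. For $u\in\mathcal N(A)$ and $v\in V$, the sum
$T(u+v)=u+\tilde Tv$ is therefore orthogonal. It equals $u+v$ if $v=0$ and is
strictly shorter otherwise. Since $Q(x)-Q(y)=T(x-y)$, the operator $Q$ is SNE.
We also see that $\Fix(T)=\mathcal N(A)$.

Next, $\Delta=\tilde T\Delta+Rb_0$ lies in $V$, so
$RA\Delta=(I-\tilde T)\Delta=Rb_0$. Take $w\in LSS(A;b)$. Then $Aw=b-b_0$,
hence $RA(w+\Delta)=Rb$, which says that $Q$ fixes $w+\Delta$. As $Q$ is
affine, $\Fix(Q)=w+\Delta+\mathcal N(A)=LSS(A;b)+\Delta$.
\end{proof}

We use the standard facts (see, e.g., \cite{BC}) that $P_K$ is continuous and
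that
\[
\|P_K(x)-z\|^2\le\|x-z\|^2-\|P_K(x)-x\|^2
\quad\text{for all }x\in\R^n,\ z\in K .
\]
Thus $P_K$ is paracontracting, with $\Img(P_K)=\Fix(P_K)=K$.

\begin{proposition}\label{prop:lls}
Let $Q$ be as in \eqref{eq:TR}--\eqref{eq:Q}. Let $\{K_k\}_{k=0}^\infty$ be
compact convex sets, each of which meets $LSS(A;b)+\Delta$, and suppose that,
for each $\ell\ge0$, we have $K_k\subseteq K_\ell$ for all large $k$. Then
every sequence generated by Algorithm \ref{alg:fca} with $S_k=P_{K_k}$
converges to a point of $(LSS(A;b)+\Delta)\cap\bigcap_{k=0}^\infty K_k$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:Q}, $Q$ is paracontracting and the sets $K_k\cap\Fix(Q)$ are
nonempty and compact. Any finitely many of them contain a common later one, so
the intersection of all of them is nonempty. Proposition \ref{prop:fca} now
gives the result.
\end{proof}

\begin{remark}
When the $K_k$ are boxes, Proposition \ref{prop:lls} gives the concluding
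result of \cite[Section 4]{CPP}. The argument there rests on the inequality
$\|P_{K'}(x)-y\|\le\|P_K(x)-y\|$ for boxes $K'\subseteq K$ and $y\in K'$
\cite[Lemma 2]{CPP}, which fails for general convex sets. For example, let
$K'$ be the segment from $y=(0,0)$ to $(2,0)$, let $K$ be the triangle with
base $K'$ and third vertex $(0,1)$, and let $x=(2,5)$. Then $P_{K'}(x)=(2,0)$,
while $P_K(x)=(0,1)$. Testing against the factors avoids this inequality,
which is why Proposition \ref{prop:lls} is not limited to boxes.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AB} A. Arakcheev and H.H. Bauschke, Fej\'er and Fej\'er$^*$
monotonicity: new results and limiting examples, arXiv:2512.17039 (2025).

\bibitem{BC} H.H. Bauschke and P.L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{CC} A. Cegielski and Y. Censor, Opial-type theorems and the common
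fixed point problem, in: \emph{Fixed-Point Algorithms for Inverse Problems in
Science and Engineering}, Springer, New York, 2011, 155--183.

\bibitem{CNR} Y. Censor, A. Nisenbaum and S. Reich, Remotest operator control
string-averaging methods in feasibility-seeking, arXiv:2611.30201 (2026).

\bibitem{CPP} Y. Censor, I. Pantelimon and C. Popa, Family constraining of
iterative algorithms, \emph{Numer. Algorithms} 66 (2014), 323--338;
arXiv:1306.6145.

\bibitem{DPI} A.R. De Pierro and A.N. Iusem, On the asymptotic behavior of
some alternate smoothing series expansion iterative methods, \emph{Linear
Algebra Appl.} 130 (1990), 3--24.

\bibitem{Ed} M. Edelstein, On fixed and periodic points under contractive
mappings, \emph{J. London Math. Soc.} 37 (1962), 74--79.

\bibitem{EKN} L. Elsner, I. Koltracht and M. Neumann, Convergence of
sequential and asynchronous nonlinear paracontractions, \emph{Numer. Math.} 62
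(1992), 305--319.

\bibitem{KL} I. Koltracht and P. Lancaster, Constraining strategies for linear
iterative processes, \emph{IMA J. Numer. Anal.} 10 (1990), 555--567.

\bibitem{NPPS} A. Nicola, S. Petra, C. Popa and C. Schn\"orr, A general
extending and constraining procedure for linear iterative methods,
\emph{Int. J. Comput. Math.} 89 (2012), 231--253.

\bibitem{PP} I. Pantelimon and C. Popa, Constraining by a family of strictly
nonexpansive idempotent functions with applications in image reconstruction,
\emph{BIT Numer. Math.} 53 (2013), 527--544.

\bibitem{Za} W.I. Zangwill, \emph{Nonlinear Programming: A Unified Approach},
Prentice-Hall, Englewood Cliffs, NJ, 1969.

\end{thebibliography}
\end{document}
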